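# Waiting Times in $M_t/G/1$ and $M_t/M/s$ Queues Fitted to Aggregated Data: Convexity and Uniform Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A queue is often simulated with a piecewise-constant Poisson arrival rate fitted to interval counts from $n$ observed realizations. We bound the resulting error in the expected total waiting time of an initially empty first-come first-served queue. The queue has either one server and i.i.d. service times, or $s$ exponential servers, and the mean service time $m$ is finite. Let $U$ be the expected total wait under the large-sample limit of the fit, plus $2m/\sqrt s$ per expected arrival. For every rate function and every data-independent choice of intervals, sampling error produces a bias between $0$ and $(e^{5/n}-1)U$. If at least one arrival is expected per realization, the mean absolute deviation is at most $13e^{5/n}U/\sqrt n$. Aggregation adds at most twice the largest interval width per expected arrival. No smoothness or stability is assumed.

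The proof uses the fact, also proved here, that expected congestion in these queues is a convex functional of the whole rate function. Convexity extends to the total population of Markovian networks with nondecreasing concave service rates. It fails for the expected queue length with two servers and general service times.

## 1 Introduction

A nonhomogeneous Poisson process (NHPP) is usually fitted to arrival data so that it can drive a model of a queue. The error that matters is then the error in the congestion that the model predicts.

Let $N$ be a NHPP on $[0,T)$ with integrable rate function $\lambda\ge0$, and write $\Lambda=\int_0^T\lambda(u)\,du$. We observe $n$ i.i.d. realizations of $N$ and consider the following estimators.

**Definition 1** *Let $(\kappa_a : a\in[0,T))$ be a measurable family of probability densities on $[0,T)$, chosen without reference to the data. The associated linear estimator and its mean are*
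$$\hat\lambda_n=\frac1n\sum_a\kappa_a,\qquad \bar\lambda=\int\kappa_a\,\lambda(a)\,da,$$
*where the sum is over all event times in the $n$ realizations. The estimator has width at most $\delta$ if each $\kappa_a$ vanishes outside $[a-\delta,a+\delta]$.*

If $[0,T)$ is divided into intervals and $\kappa_a$ is uniform on the interval containing $a$, we obtain the estimator of Law and Kelton [11], which needs only aggregated counts. Kernel estimators (Lewis and Shedler [14]) with nonnegative kernels are also included.

In this paper we study $W(\hat\lambda_n)$, where $W(\lambda)$ is the expected total waiting time in a queue with arrival rate $\lambda$. This is the value reported by a simulation of the fitted model with unlimited replications. The service mechanism is taken as known.

Leemis [12] and Henderson [9] give limit theorems for estimators of the arrival process itself. Henderson shows that a bound on the mean squared error of the Law and Kelton rate estimator is minimized by intervals of width of order $n^{-1/3}$. Wider intervals oversmooth and narrower ones overfit. These results do not say how much either defect distorts a queue.

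The effect of input error on simulation output is usually assessed by Taylor expansion or resampling; see Cheng and Holland [4] and Morgan et al. [16]. Morgan et al. [17] treat piecewise-constant NHPPs. Such approximations hold the model fixed, so their accuracy may depend on the load, the horizon and the number of intervals. This dependence is a real concern: for the steady-state $M/M/1$ queue, Schruben and Kulkarni [20] show that plug-in estimates of congestion can have infinite expectation.

A second line of work asks whether variability in the rate increases congestion. Ross [19] conjectured, and Rolski [18] proved, that a stationary ergodic random rate gives a single-server queue at least the mean delay of the corresponding constant rate. Convexity of the $M/M/s$ queue length in a constant rate is classical (Grassmann [6]), and van Eekelen et al. [21] derive sharp bounds when that constant is random. For rates that vary in time, the standard tools are supermodularity and directional convexity; see Chang et al. [3], Meester and Shanthikumar [15] and Leskelä [13]. These concern the signs of individual second derivatives. They do not imply convexity, as the function $xy$ shows.

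We address two questions.

1. Is expected congestion convex in the rate function?
2. Can the error due to a noisy fit be bounded uniformly over rate functions, loads, horizons and interval widths?

In Section 2 we prove convexity for the single-server queue with general service times, and for Markovian networks with nondecreasing concave service rates.

In Section 3 we answer the second question for the initially empty $M_t/G/1$ and $M_t/M/s$ queues with finite mean service time $m$. For every linear estimator and every $n\ge1$,
$$0\le EW(\hat\lambda_n)-W(\bar\lambda)\le(e^{5/n}-1)\left(W(\bar\lambda)+\frac{2m\Lambda}{\sqrt s}\right).$$
When $\Lambda\ge1$, the random error is at most an absolute constant times $n^{-1/2}$ on the same scale. The queue may be underloaded, critical and overloaded in any sequence. We give a separate bound for exponential queues with abandonment and time-varying staffing.

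In Section 4 we show that, for the same two queues, $|W(\bar\lambda)-W(\lambda)|\le2\delta\Lambda$. Our bound on the total error therefore only improves as the intervals shrink, even when they become so short that $\hat\lambda_n$ is inconsistent for $\lambda$.

We do not claim that the constants are optimal. The error bounds do not cover networks, or several servers with general service times.

## 2 Comparing Rate Functions

Let $\omega$ denote a finite multiset of arrival points, and set $D_uf(\omega)=f(\omega+u)-f(\omega)$. In a network a point consists of a time and a station, $\lambda$ has one component per station, and integrals include a sum over stations. Suppose that $f$ is measurable and bounded by a polynomial in the number of points. Define
$$F(\lambda)=Ef(N),\qquad g_\lambda(u)=ED_uf(N),\qquad K_\lambda(u,v)=ED_uD_vf(N).$$

We use three standard facts; see Last and Penrose [10, Chapters 4, 18 and 19]. Along a segment of rate functions $\gamma=\lambda+\epsilon\eta$,
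$$\frac{dF(\gamma)}{d\epsilon}=\int g_\gamma(u)\eta(u)\,du,\qquad \frac{d^2F(\gamma)}{d\epsilon^2}=\iint K_\gamma(u,v)\eta(u)\eta(v)\,du\,dv. \tag{1}$$
For nonnegative or integrable $h$, the Mecke formula states that
$$E\sum_{u\in N}h(u,N)=\int Eh(u,N+u)\lambda(u)\,du. \tag{2}$$
Finally, the Poincaré inequality states that
$$\operatorname{Var}f(N)\le E\sum_{u\in N}[f(N)-f(N-u)]^2. \tag{3}$$

We consider two systems, each with a service mechanism independent of the arrivals.

The *single-server queue* starts empty and serves in order of arrival. Its service times are positive and i.i.d. Let $Q(t)$ be the number waiting at time $t$, excluding any customer in service.

The *Markovian network* has $d$ stations and a fixed initial state. When station $i$ holds $x$ customers at time $t$, it releases one at rate $\mu_i(t,x)$. That customer joins station $j$ with probability $p_{ij}$ and leaves with the remaining probability. We assume that $\mu_i(t,x)$ is measurable and locally bounded in $t$, nondecreasing and concave in $x$, and zero at $x=0$. This includes Jackson networks with time-varying numbers of servers. It also includes the $M_t/M/s_t+M$ queue when the abandonment rate is at most the service rate.

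**Theorem 1** *Fix $t$, and let $\phi$ be nondecreasing and convex on $\{0,1,\dots\}$, with at most polynomial growth. Given arrivals $\omega$, let $f(\omega)$ be the expectation of either*

1. *$\phi(Q(t))$ in the single-server queue, or*
2. *$\phi$ of the total population at time $t$ in the Markovian network.*

*Then for every $\omega$ and all points $u_1,\dots,u_q$, the matrix $(D_{u_k}D_{u_l}f(\omega))_{k,l}$ is positive semidefinite. Consequently $F$ is convex in $\lambda$.*

**Proof:**

A bounded measurable kernel whose finite matrices are positive semidefinite has a nonnegative quadratic form on integrable functions. So convexity follows from the first claim and (1). Throughout, primes on functions of an integer denote forward differences.

Consider the single-server queue. Let $a_1\le\dots\le a_L$ be the arrival times up to $t$, and $S_1,S_2,\dots$ the service times. For $1\le j\le L$, we have $Q(t)\ge j$ exactly when customer $k=L-j+1$ has not begun service. By Lindley's recursion, this means that
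$$a_{k-l}+S_{k-l}+\dots+S_{k-1}>t\quad\text{for some }1\le l<k.$$
Also $a_{k-l}>t-x$ exactly when $(t-x,t]$ contains at least $j+l$ arrivals. Let $\Gamma_0=0,\Gamma_1,\Gamma_2,\dots$ be the partial sums of an i.i.d. sequence of service times. Comparing the probabilities of being at least $j$, for each $j$, gives
$$Q(t)\stackrel{\mathcal D}{=}Y:=\max_{l\ge0}\{\omega(t-\Gamma_l,t]-l\}. \tag{4}$$

Here $Y$ is the content at time $t$ of a buffer from which one customer, if present, is removed at each epoch $t-\Gamma_l$, $l\ge0$. Arrivals go first in a tie. Call an epoch unused if it finds the buffer empty, and let $k(u)$ count the unused epochs in $[u,t]$. An extra arrival at $u\le t$ consumes the first of these if there is one, and otherwise raises $Y$ by one. Hence, for $u,v\le t$,
$$D_uD_v\phi(Y)=\phi''(Y)\,1\{k(u)=k(v)=0\}+\phi'(Y)\,1\{k(u)=k(v)=1\}.$$
This is a nonnegative combination of two rank-one positive semidefinite kernels. Arrivals after $t$ have no effect, and averaging over the epochs proves the claim.

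Now consider the network. Add holding areas $d+1,\dots,d+q$ that provide no service. At the time of $u_l$, move the content of area $d+l$ to the station of $u_l$. Let $V_r(x)$ be the expectation of $\phi$ of the population of stations $1,\dots,d$ at time $t$, given state $x\in\mathbb Z_+^{d+q}$ at time $r$. Put
$$\Delta_kV(x)=V(x+e_k)-V(x),\qquad H_r(x)=(\Delta_k\Delta_lV_r(x))_{k,l}.$$
The matrix in the theorem is the block of $H$ for the holding areas, evaluated at the initial state before any transfer.

For $i\le d$ let $A_i=\sum_{j\le d}p_{ij}\Delta_j-\Delta_i$. For $i>d$ let $A_i=0$ and $\mu_i=0$. Working backward from $t$, we show that

(a) $A_iV_r\le0$ for all $i$, and

(b) $H_r(x)$ is positive semidefinite for all $x$.

Both hold at time $t$, since $\phi'\ge0$ and $\phi''\ge0$. At an arrival or a transfer, $V_{r-}(x)=V_r(Px+e)$, where $P$ sends unit vectors to unit vectors and fixes $e_1,\dots,e_d$. This preserves (a), and it replaces $H$ by $P^\top HP$, which preserves (b).

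Between these times $-\partial_rV=\mathcal SV$, where
$$\mathcal SV(x)=\sum_i\mu_i(r,x_i)\,A_iV(x-e_i).$$
Writing $\mu_k'$ and $\mu_k''$ for differences evaluated at $(r,x_k)$, direct calculation gives
$$\Delta_k\mathcal SV=\mathcal S\Delta_kV+\mu_k'A_kV. \tag{5}$$
Thus, for $k\le d$,
$$-\partial_rA_kV=\mathcal SA_kV+\sum_{j\le d}p_{kj}\mu_j'A_jV-\mu_k'A_kV.$$
On the finite set of states with at most a given population, this is a closed linear system in the unknowns $A_kV_r(x)$. Its off-diagonal coefficients are nonnegative, so it preserves (a).

Applying (5) twice gives
$$-\partial_rH=\mathcal SH+BH+HB^\top+C.$$
Here $B_{kj}=\mu_k'(p_{kj}-1\{k=j\})$ for $k,j\le d$, and the other entries of $B$ vanish. The matrix $C$ is diagonal, with
$$C_{kk}(x)=\mu_k''\,A_kV(x+e_k)\ge0$$
by concavity and (a). Start the network in state $x$ at time $r$, and let $X_z$ be its state at time $z$. Define $\Psi$ by $\Psi_r=I$ and $\partial_z\Psi_z=\Psi_zB_z(X_z)$. If $b$ is the end of the current time interval, Dynkin's formula gives
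$$H_r(x)=E\left[\Psi_bH_{b-}(X_b)\Psi_b^\top+\int_r^b\Psi_zC_z(X_z)\Psi_z^\top\,dz\right].$$
The right side is positive semidefinite, which proves (b). ■

The buffer in (4) is a queue with autonomous service in the sense of Borovkov [1]. Its discrete convexity is related to the multimodularity of Hajek [8]. The passage from semidefinite second differences to convexity under Poisson sampling appears in Dughmi et al. [5], for matroid rank functions.

By (1) and Theorem 1,
$$F(\lambda)\ge F(\gamma)+\int g_\gamma(u)[\lambda(u)-\gamma(u)]\,du \tag{6}$$
for all rate functions $\lambda$ and $\gamma$. Suppose that $\lambda$ is random, independent of the service mechanism, and has an integrable mean. Taking $\gamma=E\lambda$ gives $EF(\lambda)\ge F(E\lambda)$. This is the inequality of Ross and Rolski, now at every finite time, for networks, and without stationarity.

Similarly, take a sinusoidal rate with a uniformly random phase. Expected congestion is convex and even in the amplitude, and hence nondecreasing in it. Green et al. [7] observed this monotonicity numerically for several exponential servers.

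**Remark 1** Convexity fails for two servers with general service times. Let service take 3 or 5 time units with equal probability. Spread arrival mass $a$ uniformly over $[0,0.1]$ and mass $c$ over $[2,2.1]$, and let $F(a,c)=EQ(5.5)$.

Suppose that there are $i\le2$ early arrivals. With at most two late arrivals, nobody is waiting at time $5.5$. With three, one is waiting exactly when the $2-i$ late customers who start on arrival all need 5 units. This has probability $2^{i-2}$. So at $a=0$, as $c\to0$,
$$F_{cc}\sim c/4,\qquad F_{ac}\sim c^2/8,\qquad F_{aa}\sim c^3/24.$$
The determinant of the Hessian is asymptotic to $c^4(1/96-1/64)$, which is negative.

## 3 Estimating the Expected Waiting Time

We now consider the single-server queue with finite mean service time $m$, for which $s=1$, and the $M_t/M/s$ queue with mean service time $m$. Each starts empty, serves in order of arrival, and continues after $T$ until everyone has left.

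Let $w(\omega)=\int_0^\infty EQ(t)\,dt$ be the expected total waiting time given arrivals $\omega$. It is at most $m$ times the square of the number of arrivals. Set
$$W(\lambda)=Ew(N),\qquad U(\lambda)=W(\lambda)+\frac{2m}{\sqrt s}\int_0^T\lambda(u)\,du.$$
In this section $g$ and $K$ refer to $f=w$. Integrating Theorem 1 over $t$ shows that $D_uD_vw(\omega)$ is positive semidefinite.

Both queues can be described by one process. Let *service events*, each with a label in $\{1,\dots,s\}$, occur independently of the arrivals. The process $X$ starts at 0 and rises by one at each arrival. It falls by one at each service event whose label is at most the current value of $X$.

For the $M_t/M/s$ queue, the events of each label form independent Poisson processes of rate $1/m$. For the single-server queue, the events form a stationary renewal process whose spacings are service times. In that case we include the whole renewal process in the initial $\sigma$-field $\mathcal F_0$.

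Let $Z=(X-s+1)^+$. Let $\Phi$ be the sum of the values of $Z$ found by the arrivals, simultaneous arrivals being admitted one at a time. In both cases
$$w(\omega)=\frac ms\,E\Phi(\omega). \tag{7}$$
For exponential servers, $X$ is the number in the system, and an arrival finding $Z=z$ waits $zm/s$ on average.

For the single server, each step of $X$ up from $x$ is matched by a later step down to $x$. So $\Phi$ is the sum of the values of $X$ just after the service events. Seen from a service event at $t$, the earlier ones lie at the times $t-\Gamma_l$. Campbell's formula and (4) then give $E\Phi=m^{-1}\int EQ(t)\,dt$.

Call a service event a *break* if its label exceeds the current value of $X$ by exactly one. Then $Z=0$ at every break. The breaks divide time into *cycles*, the first starting at 0. They matter because *an extra arrival at $u$ raises $X$ by one until the first break after $u$, and changes nothing thereafter.*

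For a cycle $c$, let $\tau_c$ be the integral of $\lambda$ over $c$, let $\nu_c$ be the number of arrivals in $c$, and put $M_c=\nu_c-\tau_c$. Thus $M_c$ is the increment over $c$ of the martingale $M(t)=N(t)-\int_0^t\lambda$. Conditional on the start of the cycle, $EM_c^2=E\tau_c$. Also $\sum_c\tau_c=\Lambda$.

The next result says that a long cycle must contain a long queue, whatever the rate function.

**Proposition 1** *For every rate function,*
$$E\sum_c\tau_c^{3/2}\le\frac8{\sqrt3}E\Phi+7\sqrt s\,\Lambda.$$

**Proof:**

Fix a cycle with starting time $\sigma$, and condition throughout on $\mathcal F_\sigma$. Write $\tau=\tau_c$. For $y<\int_\sigma^T\lambda$, let $t_y$ be the last time $t$ at which $\int_\sigma^t\lambda=y$. The cycle is still in progress at $t_y$ exactly when $\tau>y$. Define
$$\pi(y)=P(\tau>y),\qquad \pi^*(y)=P(\tau>y,\ X(t_y)\ge s-1),$$
both being zero for larger $y$. The expected contribution of the cycle to $\Phi$ is
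$$\alpha=\int E[Z(t_y);\tau>y]\,dy.$$

We first show that, for every integer $x\ge0$,
$$P(\tau>y,\ X(t_y)=x)\le\pi(3y/4)\,y^{-1/2}. \tag{8}$$
Put $r=t_{3y/4}$ and $t=t_y$. Let $G$ be the event that $X(t)=x$ and there is no break in $(r,t]$. On $G$, an extra arrival at $u\in(r,t]$ raises $X(t)$ to $x+1$, and an extra arrival never lowers $X(t)$. So $D_u1\{X(t)>x\}\ge1_G$. Integrate against $\lambda(u)\,du$ over $(r,t]$ and use (2):
$$\frac y4P(G\mid\mathcal F_r)\le E\left[1\{X(t)>x\}\left(N(r,t]-\frac y4\right)\Bigm|\mathcal F_r\right]\le\frac12\sqrt{\frac y4}.$$
The last step holds because the positive part of a centered random variable has mean at most half its standard deviation. Thus $P(G\mid\mathcal F_r)\le y^{-1/2}$. Multiplying by $1\{\tau>3y/4\}$ and taking expectations proves (8).

Consider a measure on $\{0,1,\dots\}$ with total mass $\beta$ and atoms at most $p$. It integrates $z+1/2$ to at least $\beta^2/(2p)$, as one sees by spreading each atom over $[z,z+1)$. Hence (8) gives
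$$\alpha+\frac12E\tau\ge\frac12\int\sqrt y\,\frac{\pi^*(y)^2}{\pi(3y/4)}\,dy,$$
where $0/0=0$. Put $J=\int\sqrt y\,\pi(y)\,dy$ and $J^*=\int\sqrt y\,\pi^*(y)\,dy$. We may assume $J>0$. Since $\int\sqrt y\,\pi(3y/4)\,dy=(4/3)^{3/2}J$, the Cauchy–Schwarz inequality yields
$$\alpha+\frac12E\tau\ge\frac{3\sqrt3}{16}\,\frac{(J^*)^2}J\ge\frac{3\sqrt3}{16}\,[J-2(J-J^*)]. \tag{9}$$

If $s=1$ then $J^*=J$. Otherwise let $\rho(y)=\int_y^\infty(\pi-\pi^*)$. This is the expected number of arrivals in the cycle after $t_y$ that find $X\le s-2$. Each such arrival lowers $(s-1-X)^+$ by one. That quantity is at most $s-1$ at $t_y$, and it rises only at departures from states $1,\dots,s-1$.

In those states departures occur at rate at most $(s-1)/m$, while breaks occur at rate $1/m$. The expected number of such departures before the next break is therefore at most $s-1$. So $\rho(y)\le2(s-1)\pi(y)$, and clearly $\rho(y)\le E\tau$. Using the second bound for $y\le s-1$ and the first for $y>s-1$,
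$$J-J^*=\int\frac{\rho(y)}{2\sqrt y}\,dy\le2\sqrt{s-1}\,E\tau.$$

Now $E\tau^{3/2}=3J/2$, so (9) gives
$$E\tau^{3/2}\le\frac8{\sqrt3}\alpha+\left(\frac4{\sqrt3}+6\sqrt{s-1}\right)E\tau.$$
The coefficient of $E\tau$ is at most $7\sqrt s$. Taking expectations and summing over cycles completes the proof. ■

Comparing tail probabilities at $y$ and $3y/4$ in this way follows the good-lambda method of Burkholder [2]. We use Proposition 1 to bound the first two derivatives of $W$ in terms of $W$ itself.

**Proposition 2** *For every rate function, $g_\lambda\ge0$, and*

1. $\displaystyle\left(\int g_\lambda(u)^2\lambda(u)\,du\right)^{1/2}\le5U(\lambda)$,
2. $\displaystyle\int K_\lambda(u,u)\lambda(u)\,du\le8U(\lambda)$.

**Proof:**

An extra arrival at $u$ contributes $Z(u)$ to $\Phi$. It also adds one for each later arrival in its cycle at which $Z$ steps up. Since $Z$ ends the cycle at zero, $D_u\Phi$ equals the number of downward steps of $Z$ in the rest of the cycle. Thus
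$$D_u\Phi=d_c-d(u),$$
where $d_c$ counts the downward steps of $Z$ in the cycle $c$ containing $u$, and $d(u)$ counts those in $c$ before $u$. Because $Z$ also starts the cycle at zero, $0\le d(u)\le d_c\le\nu_c$.

In particular $g_\lambda\ge0$. By (7) and Minkowski's inequality, the left side of Part 1 is at most
$$\frac msE\Big(\sum_c\nu_c^2\tau_c\Big)^{1/2}\le\frac msE\sum_c\nu_c\sqrt{\tau_c}.$$
Now $\nu_c\sqrt{\tau_c}\le\tau_c^{3/2}+(M_c^2+\tau_c)/2$. By Proposition 1, the last display is at most
$$\frac ms\left(\frac8{\sqrt3}E\Phi+8\sqrt s\,\Lambda\right)\le5U(\lambda).$$

For Part 2, apply (2) to $h(u,\omega)=D_u\Phi(\omega)$. Since $d(u)$ is predictable,
$$\int ED_uD_u\Phi\,\lambda(u)\,du=E\int D_u\Phi\,dM(u)=E\sum_cd_cM_c\le E\sum_c\nu_cM_c^+. \tag{10}$$

Condition on the start of one cycle, and let $M^\circ(t)$ be the increment of $M$ since that time. The function $\chi(x)=(x^+)^3$ satisfies
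$$\chi(x+1)-\chi(x)-\frac{d\chi}{dx}(x)\le3x^++1.$$
Apply Dynkin's formula, and then optional stopping to the submartingale $(M^\circ)^+$:
$$E(M_c^+)^3\le E\int_c[3M^\circ(t)^++1]\lambda(t)\,dt\le3E\tau_cM_c^++E\tau_c.$$
Combining this with the inequality $\tau x\le x^3/9+(2/\sqrt3)\tau^{3/2}$, valid for $x,\tau\ge0$, gives
$$E\tau_cM_c^+\le\sqrt3\,E\tau_c^{3/2}+\frac16E\tau_c.$$
Since $\nu_cM_c^+=\tau_cM_c^++(M_c^+)^2$, the right side of (10) is at most
$$\sqrt3\,E\sum_c\tau_c^{3/2}+\frac76\Lambda\le8E\Phi+16\sqrt s\,\Lambda,$$
by Proposition 1. Multiplying by $m/s$ proves Part 2. ■

We can now state the main result.

**Theorem 2** *Consider either of the two queues of this section, any rate function and any linear estimator. For all $n\ge1$,*

1. *$EW(\hat\lambda_n)$ is nonincreasing in $n$, and*
$$0\le EW(\hat\lambda_n)-W(\bar\lambda)\le(e^{5/n}-1)\,U(\bar\lambda);$$
2. *if $\Lambda\ge1$, then*
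$$E\,|W(\hat\lambda_n)-EW(\hat\lambda_n)|\le\frac{13e^{5/n}}{\sqrt n}\,U(\bar\lambda).$$

**Proof:**

For real $r\ge1$, let $\hat\lambda_r=r^{-1}\sum_a\kappa_a$, where $a$ ranges over a NHPP with rate $r\lambda$. Put $\psi(r)=EU(\hat\lambda_r)$. The total mass of $\hat\lambda_r$ has mean $\Lambda$, so $U$ and $W$ have the same bias.

By the strong law in $L^1$, $\hat\lambda_n\to\bar\lambda$ almost surely. The functional $U$ is continuous in $L^1$ and bounded by a quadratic in the total mass. Uniform integrability then gives $\psi(n)\to U(\bar\lambda)$.

Let $\partial_a$ denote differentiation in the direction $\kappa_a$. The parameter $r$ enters $\psi$ through the rate of the points and through the factor $1/r$. Differentiating in both, and using (1) and (2),
$$
\begin{aligned}
-\psi'(r)&=\frac1rE\sum_a\left[U(\hat\lambda_r-\kappa_a/r)-U(\hat\lambda_r)+\frac1r\partial_aU(\hat\lambda_r)\right]\\
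&=\frac1rE\sum_a\int_0^{1/r}\left(\frac1r-z\right)\partial_a^2U(\hat\lambda_r-z\kappa_a)\,dz.
\end{aligned}
$$
All terms are bounded by polynomials in the number of points, which justifies the differentiation. By Theorem 1 the last expression is nonnegative. This gives monotonicity and the lower bound.

For the upper bound, note that $\partial_a^2U(\gamma)$ is the expectation, under rate $\gamma$, of
$$\iint D_uD_vw(N)\,\kappa_a(u)\kappa_a(v)\,du\,dv.$$
This random variable is nonnegative by Theorem 1. A NHPP with rate $\hat\lambda_r$ is the superposition of independent ones with rates $\hat\lambda_r-z\kappa_a$ and $z\kappa_a$. The second is empty with probability $e^{-z}$. Therefore
$$\partial_a^2U(\hat\lambda_r-z\kappa_a)\le e^z\,\partial_a^2U(\hat\lambda_r)\le e^z\int K_{\hat\lambda_r}(u,u)\kappa_a(u)\,du.$$
The last step uses $2K(u,v)\le K(u,u)+K(v,v)$, which also follows from Theorem 1. Summing over $a$,
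$$-\psi'(r)\le\left(e^{1/r}-1-\frac1r\right)E\int K_{\hat\lambda_r}(u,u)\hat\lambda_r(u)\,du. \tag{11}$$
Proposition 2 holds for every rate function, and so it applies to each realization of $\hat\lambda_r$. The expectation in (11) is thus at most $8\psi(r)$. Moreover,
$$\int_n^\infty\left(e^{1/r}-1-\frac1r\right)dr=\sum_{k\ge2}\frac{n^{1-k}}{k!\,(k-1)}\le\frac{0.6}n. \tag{12}$$
Gronwall's inequality gives $\psi(n)\le e^{4.8/n}U(\bar\lambda)$, which proves Part 1.

For Part 2, write $b=2m/\sqrt s$, $\hat U=U(\hat\lambda_n)$ and $\hat\Lambda=\int\hat\lambda_n$. By monotonicity and convexity, deleting the event $a$ lowers $\hat U$ by an amount between 0 and $\partial_aU(\hat\lambda_n)/n$. It therefore lowers $\hat U^{1/2}$ by at most $\partial_aU(\hat\lambda_n)/(n\hat U^{1/2})$. Jensen's inequality and Proposition 2 give
$$\frac1n\sum_a[\partial_aU(\hat\lambda_n)]^2\le\int(g_{\hat\lambda_n}+b)^2\hat\lambda_n\le(5\hat U+b\hat\Lambda^{1/2})^2\le\hat U(5\hat U^{1/2}+b^{1/2})^2,$$
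where we used $b\hat\Lambda\le\hat U$. Since $\Lambda\ge1$, we have $b\le E\hat U$. So (3) yields
$$\operatorname{Var}\hat U^{1/2}\le\frac1nE(5\hat U^{1/2}+b^{1/2})^2\le\frac{36}nE\hat U.$$

For any random variable $R$ with $\beta^2=ER^2<\infty$, the Cauchy–Schwarz inequality gives
$$E|R^2-\beta^2|\le[E(R-\beta)^2\,E(R+\beta)^2]^{1/2}=2\beta(\operatorname{Var}R)^{1/2}.$$
Hence $E|\hat U-E\hat U|\le12n^{-1/2}E\hat U$. Finally $W(\hat\lambda_n)=\hat U-b\hat\Lambda$, and
$$bE|\hat\Lambda-\Lambda|\le b(\Lambda/n)^{1/2}\le n^{-1/2}E\hat U.$$
Part 2 follows because $E\hat U\le e^{5/n}U(\bar\lambda)$. ■

For the Law and Kelton estimator, the sign of the bias already follows from convexity in each interval's rate separately, since the counts are independent. The main content of Theorem 2 is that the size of the error is controlled by absolute constants.

**Remark 2** The powers of $n$ cannot be improved. Take one server and let $T\to0$ with $\Lambda$ fixed, so that all customers arrive together. In the limit $W(\hat\lambda_n)=m\hat\Lambda^2/2$, whose bias is $m\Lambda/(2n)$. For $\Lambda=1$, both orders in Theorem 2 are attained. Letting $\Lambda\to0$ shows that $U$ cannot be replaced by $W$ in Part 1.

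Call center models usually have time-varying staffing and abandonment, and the same method applies to them. Let there be $s(t)\ge s\ge1$ exponential servers at time $t$, with mean service time $m$. A customer whose server goes off duty rejoins the queue. Each waiting customer abandons at rate $\theta$. The system starts empty, and $W$ is again the expected total time spent in the queue.

**Proposition 3** *Suppose that $0<\theta\le1/m$. For every rate function, every measurable staffing function $s(t)\ge s$, every linear estimator and all $n\ge1$,*
$$0\le EW(\hat\lambda_n)-W(\bar\lambda)\le\frac{0.6\,\Lambda}n\sqrt{\frac m{s\theta}},\qquad \operatorname{Var}W(\hat\lambda_n)\le\frac\Lambda{n\theta^2}.$$

**Proof:**

Let events with label $i\ge1$ occur at rate $1/m$ when $i\le s(t)$, and at rate $\theta$ otherwise. Then $X$ is the number in the system, and Theorem 1 applies. Put $\xi(t)=1\{X(t)\ge s(t)\}$. An extra arrival at $u$ raises the total wait by the integral of $\xi$ from $u$ to the next break. While $\xi=1$, breaks occur at rate $\theta$. So $0\le g\le1/\theta$, and (3) gives the variance bound.

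Let $M^\circ(t)$ be the increment of $M$ since the start of the current cycle. As in (10), and then by Fubini's theorem,
$$\int K_\lambda(u,u)\lambda(u)\,du=E\int\xi(t)M^\circ(t)\,dt.$$
While $\xi=1$, services are completed at rate at least $s/m$, so $E\int\xi\le m\Lambda/s$. Compensating the breaks gives
$$\theta\,E\int\xi(t)M^\circ(t)^2\,dt\le E\sum_cM_c^2=\Lambda.$$
By the Cauchy–Schwarz inequality, $\int K_\lambda(u,u)\lambda(u)\,du\le\Lambda\sqrt{m/(s\theta)}$. The derivation of (11) is unchanged, and (11) and (12) give the bias bound. ■

## 4 Bounding the Effect of Aggregation

It remains to compare $W(\bar\lambda)$ with $W(\lambda)$. This part of the error does not depend on $n$.

**Proposition 4** *Consider either queue of Theorem 2.*

1. *If the estimator has width at most $\delta$, then $|W(\bar\lambda)-W(\lambda)|\le2\delta\Lambda$. If also $\Lambda\ge1$, then*
$$E|W(\hat\lambda_n)-W(\lambda)|\le2\delta\Lambda+\frac C{\sqrt n}\left[U(\lambda)+2\delta\Lambda\right]$$
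*for an absolute constant $C$.*
2. *If $\kappa_a(u)=\kappa(u-a)$ for a fixed density $\kappa$ whenever $\lambda(a)>0$, then $W(\bar\lambda)\le W(\lambda)$.*

**Proof:**

Move each arrival $a$ independently to a point drawn from $\kappa_a$. This turns a NHPP with rate $\lambda$ into one with rate $\bar\lambda$, and changes each ordered arrival time by at most $\delta$. Give the $k$th customer the same service time in both systems. Starting times of service are nondecreasing in the arrival times, and they shift by $x$ when all arrivals shift by $x$. So each starting time changes by at most $\delta$, and each wait by at most $2\delta$. This proves the first bound, and Theorem 2 gives the second.

In Part 2, $\bar\lambda$ is an average of translates of $\lambda$. These all have the same value of $W$, so the claim follows from (6). ■

A kernel estimator without boundary effects thus makes two errors of opposite sign. Smoothing lowers the predicted congestion, and sampling noise raises it on average.

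**Remark 3** No estimator based on interval counts can avoid a worst-case error of order $\delta\Lambda$. Take a single interval of width $\delta$, one server, service times equal to $m$, and $\Lambda=\delta/(2m)$. A constant rate gives load $1/2$, so $W\le m\Lambda/2$ by comparison with the steady-state queue. Concentrating the same mass near one point makes $W$ approach $m\Lambda^2/2=\delta\Lambda/4$. The aggregated data have the same law in both cases, and $m$ may be arbitrarily small.

When a database fixes the intervals $I_1,\dots,I_k$, the data identify only the means $\Lambda_j=\int_{I_j}\lambda$. Convexity then determines exactly how much congestion those means guarantee.

**Proposition 5** *Let $F$ be $W$, or a functional from Theorem 1 with one arrival stream. Let $\mathcal A$ be the set of rate functions with interval means $\Lambda_1,\dots,\Lambda_k$. For any rate function $\gamma$, put*
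$$L(\gamma)=F(\gamma)-\int g_\gamma\,\gamma+\sum_j\Lambda_j\operatorname*{ess\,inf}_{I_j}g_\gamma.$$
*Then $\sup_\gamma L(\gamma)=\inf_{\eta\in\mathcal A}F(\eta)$.*

**Proof:**

Write $F_*$ for the infimum. Since
$$L(\gamma)=F(\gamma)+\inf_{\eta\in\mathcal A}\int g_\gamma(\eta-\gamma),$$
inequality (6) gives $L(\gamma)\le F_*$.

Conversely, all members of $\mathcal A$ have the same mass. So by (1), second derivatives of $F$ along segments in $\mathcal A$ are bounded by some constant $2b$. Given $\epsilon\in(0,1)$, choose $\gamma\in\mathcal A$ with $F(\gamma)\le F_*+\epsilon^2$. For every $\eta\in\mathcal A$,
$$F_*\le F(\gamma+\epsilon(\eta-\gamma))\le F_*+\epsilon^2+\epsilon\int g_\gamma(\eta-\gamma)+b\epsilon^2.$$
Hence $L(\gamma)\ge F_*-(1+b)\epsilon$. ■

For a trial rate $\gamma$ chosen independently of the data, $L(\gamma)$ is affine in the interval means. Replacing them by the average counts gives an unbiased estimator of a lower bound on $F(\lambda)$. That bound is valid however the rate varies within the intervals, and Proposition 5 shows that such bounds come arbitrarily close to the best one possible.
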